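\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Mixing the rows of a random matrix]{Comparison estimates for the spectral norm of random matrices with mixed rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether mixing the rows of a random matrix can give a larger spectral norm than selecting some of them. Let $A$ be an $N\times n$ random matrix whose rows are independent and centered and have proportional covariance matrices, for example i.i.d.\ centered rows. For $p\ge2$, we prove that the largest $L_p$ norm of $\|BA\|$, over deterministic $m\times N$ matrices with $\|B\|\le1$, is equivalent to the largest $L_p$ norm of $\|A_I\|$, over submatrices $A_I$ with at most $m+p$ rows. The constants are universal. The entries within a row may be dependent, and only $p$ moments are needed. Under the same assumptions we obtain a two-sided estimate for each individual $B$.
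\end{abstract}

\maketitle

\section{Introduction}

Many random matrices are obtained by applying a fixed linear map to an independent sample. They have the form $BA$, where $A$ is an $N\times n$ random matrix and $B$ is an $m\times N$ deterministic matrix. Such products appear in the study of smallest singular values, correlated samples and random embeddings. The inner dimension $N$ may be huge, so one wants estimates that do not involve it.

This paper concerns the spectral norm $\|M\|=\sup_{\|x\|_2\le1}\|Mx\|_2$ of these products. For a random matrix or random variable $M$ we write $\|M\|_{L_p}=(\E\|M\|^p)^{1/p}$.

\subsection{Matrices with independent entries}

Suppose first that the entries $a_{ij}$ of $A$ are independent and centered. In the i.i.d.\ case, Seginer \cite{Seg} showed that $\|A\|$ is comparable in $L_p$ to the largest Euclidean norm of a row or column, for $p\le2\log\max(N,n)$. For non-identical distributions see Lata{\l}a \cite{Lat}. Meller \cite{Mel}, extending an argument of Fang, recently gave two-sided estimates for entries with regularly growing moments.

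For $\|B\|\le1$ and entries with $(4+\varepsilon)$-th moments at most one, Vershynin \cite{Ver} proved that $\E\|BA\|\le C(\varepsilon)(\sqrt m+\sqrt n)$. For subexponential entries, Dai, Su and Wang \cite{DSW} proved that
\begin{equation}\label{dsw}
\|BA\|_{L_p}\le C\max_{i,j}\|a_{ij}\|_{\psi_1}(\sqrt m+\sqrt n)p,\qquad p\ge1.
\end{equation}
Both papers stress that $N$ does not appear. Under their moment assumptions, $BA$ satisfies a bound that also holds for $m$ rows of $A$.

\subsection{Matrices with independent rows}

These results suggest a question that mentions no particular tail behavior: \emph{is $BA$ always dominated by a few rows of $A$ itself, whatever the norm of those rows may be?} Since $B$ only mixes rows, it is natural to allow dependence inside each row.

Let $X_1,\dots,X_N\in\R^n$ be the rows of $A$, and let $A_I$ be the submatrix formed by the rows with indices in $I$. We say that the rows have \emph{proportional covariances} if $\E X_iX_i^\top=c_i\Sigma$ for a positive semidefinite matrix $\Sigma$ and numbers $c_i\ge0$. This covers i.i.d.\ rows, isotropic rows, and independent centered entries with equal variances. Our main result answers the question for this class.

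\begin{theorem}\label{main}
Let $p\ge2$, and let $A$ be an $N\times n$ random matrix whose rows are independent and centered, with finite $p$-th moments and proportional covariances. Then for every $m\ge1$,
\begin{equation}\label{eq:main}
\frac1{11}\max_{|I|\le m+p}\|A_I\|_{L_p}\le\sup_{\|B\|\le1}\|BA\|_{L_p}\le C\max_{|I|\le m+p}\|A_I\|_{L_p}.
\end{equation}
The supremum is over deterministic $m\times N$ matrices, and $C$ is a universal constant. Without the assumption of proportional covariances, \eqref{eq:main} holds with $C\sqrt m\max_i\|\E X_iX_i^\top\|^{1/2}$ added to the right side.
\end{theorem}

The maximum over $I$ is outside the expectation. For i.i.d.\ rows it is therefore just the $L_p$ norm of the first $m+\lfloor p\rfloor$ rows, which explains the absence of $N$. We do not know whether the additional term is needed for general covariances.

\begin{remark}
Take $m=n=1$ and $B=N^{-1/2}(1,\dots,1)$. For Rademacher entries and $N\ge p$, $\|BA\|_{L_p}$ is of order $\sqrt p$, so the $p$ additional rows are necessary. If the entries equal $1$ and $-1$ with probability $1/(2N)$ each and vanish otherwise, then $\|BA\|_{L_p}\ge cN^{-1/2}$ while $\|a_{11}\|_{L_p}=N^{-1/p}$. Hence \eqref{eq:main} fails for every $p<2$.
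\end{remark}

We also determine the order of $\|BA\|_{L_p}$ for each $B$. Let $B_1,\dots,B_N$ be the columns of $B$, and put
\[
D_A=\diag(\|X_1\|_2,\dots,\|X_N\|_2),\qquad D_B=\diag(\|B_1\|_2,\dots,\|B_N\|_2).
\]

\begin{theorem}\label{each}
Let $p\ge2$, and let the rows of $A$ be independent and centered, with finite $p$-th moments and proportional covariances. Then for every deterministic $m\times N$ matrix $B$, up to universal constants,
\[
\|BA\|_{L_p}\asymp\|BD_A\|_{L_p}+\|D_BA\|_{L_p}+\sup_{\|x\|_2,\|y\|_2\le1}\|x^\top BAy\|_{L_p}.
\]
\end{theorem}

For i.i.d.\ entries we obtain the optimal form of \eqref{dsw} for every distribution and every $p\ge2$.

\begin{corollary}\label{iid}
Let $p\ge2$ and $r=m+\lfloor p\rfloor\le N$. If the entries of $A$ are i.i.d.\ and centered with finite $p$-th moment, then
\[
\sup_{\|B\|\le1}\|BA\|_{L_p}\asymp\Big\|\max_{i\le r}\Big(\sum_{j\le n}a_{ij}^2\Big)^{1/2}\Big\|_{L_p}+\Big\|\max_{j\le n}\Big(\sum_{i\le r}a_{ij}^2\Big)^{1/2}\Big\|_{L_p}.
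\]
\end{corollary}

For symmetric exponential entries the right side is of order $\sqrt m+\sqrt n+p$. (That case also follows from \cite{Ver} and concentration for the exponential measure.) Theorem \ref{main} also transfers estimates for sample covariance matrices to products. For instance, a theorem of Tikhomirov \cite{Tik} yields a version of Vershynin's bound with dependent entries.

\begin{corollary}\label{dep}
Let $X_1,X_2,\dots$ be i.i.d.\ centered vectors in $\R^n$ with identity covariance, such that $\sup_{\|y\|_2\le1}\E|\langle X_1,y\rangle|^q\le K$ for some $q>2$. If $A$ has rows $X_1,\dots,X_N$ and $B$ is an $m\times N$ matrix with $\|B\|\le1$, then
\[
\|BA\|_{L_2}\le C(q,K)\Big(\sqrt m+\big\|\max_{i\le m+2n}\|X_i\|_2\big\|_{L_2}\Big).
\]
\end{corollary}

Let us compare with general matrix concentration. The noncommutative Khintchine inequality bounds $\|BA\|_{L_p}$ by the first two terms in Theorem \ref{each}, multiplied by $C\sqrt{p+\log(m+n)}$. The recent Gaussian estimates of \cite{BKNPW} often remove this factor. However, transferring them by the comparison principles of \cite{BvH,Tro} introduces logarithmic errors involving the size of the summands $B_iX_i^\top$, and here a single summand may be as large as the whole sum. For one particular sparse row distribution, Heidary \cite{Hei} proved the embedding bounds conjectured by Nelson and Nguyen. Those bounds also control the smallest singular value, which we do not consider.

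We now outline the proof. After symmetrization, $x^\top BAy$ is a sum of independent terms $x^\top Z_iy$, with $Z_i$ of rank at most one. Following Kahn and Szemer\'edi \cite{FKS}, we separate these terms by size. The smallest and the largest are handled by the Gaussian smoothing method of Catoni and Giulini \cite{CG}.

The intermediate terms occupy many dyadic scales, and estimating each scale separately loses a logarithm. To avoid this, we approximate $x$ and $y$ by orthogonal matching pursuit \cite{PRK}, using the singular vectors of the $Z_i$. As in sample compression \cite{LW}, the number of terms at a given scale is then controlled by the number of indices selected so far. All scales draw on the same budget $\|x\|_2^2+\|y\|_2^2\le2$, so their contributions are summable. The use of one part of a sample to build test vectors for the rest comes from \cite{Bou,ALPT}; our argument is closest to the sparsification in \cite{Tik}.

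Section 2 contains the auxiliary lemmas. In Section 3 we prove an estimate for sums of rank-one matrices and deduce the results above.

\section{Preliminaries}

\subsection{Notations}

The letters $C,c$ denote positive universal constants, which may differ between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. A random matrix $Z$ is called \emph{symmetric} if $Z$ and $-Z$ have the same law. The $\varepsilon_i$ are independent random signs, independent of everything else. Put
\[
\cB=\{(x,y)\in\R^m\times\R^n:\|x\|_2\le1,\ \|y\|_2\le1\}.
\]
Given $m\times n$ matrices $Z_1,\dots,Z_N$, we set
\[
t_i=t_i(x,y)=x^\top Z_iy,\qquad\theta_i=\theta_i(x,y)=\|Z_i^\top x\|_2^2+\|Z_iy\|_2^2.
\]

\subsection{Moments and tails}

We recall the symmetrization and Hoffmann-J{\o}rgensen inequalities.

\begin{lemma}[Lemma 6.3 and Proposition 6.8 in \cite{LT}]\label{HJ}
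Let $p\ge1$, and let $Y_1,\dots,Y_N$ be independent centered vectors in a normed space, with finite $p$-th moments.

(i) We have $\frac12\|\sum\varepsilon_iY_i\|_{L_p}\le\|\sum Y_i\|_{L_p}\le2\|\sum\varepsilon_iY_i\|_{L_p}$.

(ii) If the $Y_i$ are symmetric and $\PP\{\|\sum Y_i\|>t\}\le(8\cdot3^p)^{-1}$, then $\|\sum Y_i\|_{L_p}\lesssim t+\|\max_i\|Y_i\|\|_{L_p}$.
\end{lemma}

The next lemma is a standard variant of the same argument.

\begin{lemma}\label{mgf}
Let $u\ge2$. Let $\xi_1,\dots,\xi_N$ be independent real variables with $|\xi_i|\le1/4$, either all symmetric or all nonnegative. If $\PP\{|\sum\xi_i|>1/4\}\le e^{-u}/2$, then $\sum\log\E e^{u\xi_i}\le u$.
\end{lemma}

\begin{proof}
Let $S_k$ be the partial sums and $S^*=\max_k|S_k|$. By L\'evy's inequality in the first case and by monotonicity in the second, $\PP\{\max_{k>j}|S_k-S_j|>1/4\}\le e^{-u}$ for each $j$. Stopping at the first $j$ with $|S_j|>s$ gives $\PP\{S^*>s+1/2\}\le e^{-u}\PP\{S^*>s\}$ for $s\ge0$. Hence
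\[
\prod_i\E e^{u\xi_i}\le\E e^{uS^*}\le\sum_{l\ge0}e^{u(l+1)/2}e^{-lu}\le e^u.\qedhere
\]
\end{proof}

\subsection{Gaussian smoothing}

Let $g\in\R^m$ and $g'\in\R^n$ be independent standard Gaussian vectors, independent of the $Z_i$. Denote by $\E_g$ the expectation over both. For $\beta>0$ put
\[
\tilde t_i=t_i(x+g/\sqrt\beta,\,y+g'/\sqrt\beta)=t_i+\delta_i+\delta_i',
\]
where $\delta_i=(g^\top Z_iy+x^\top Z_ig')/\sqrt\beta$ and $\delta_i'=g^\top Z_ig'/\beta$. Given $Z_i$, the variables $\delta_i,\delta_i'$ are centered and uncorrelated, and $\delta_i\sim N(0,\theta_i/\beta)$. If $Z_i$ has rank at most one, then $\delta_i'$ has the law of $\|Z_i\|\gamma\gamma'/\beta$, where $\gamma,\gamma'$ are independent standard Gaussians.

The following is the PAC-Bayesian inequality used in \cite{CG}.

\begin{lemma}\label{smooth}
Let the $Z_i$ be independent and bounded, let $f:\R\to\R$ be Lipschitz, and let $\beta,u>0$. With probability at least $1-e^{-u}$, for all $(x,y)\in\cB$,
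\[
\sum_i\E_gf(\tilde t_i)\le\sum_i\log\E e^{f(\tilde t_i)}+\beta+u.
\]
On the right, $(x,y)$ is held fixed and the expectation is over $g,g',Z_i$.
\end{lemma}

\begin{proof}
For $z\in\R^{m+n}$ let $F(z)=\sum_i\big(f(t_i(z))-\log\E e^{f(t_i(z))}\big)$, and let $\pi_z=N(z,\beta^{-1}\mathrm{Id})$. Since $\E\int e^Fd\pi_0=1$, we have $\int e^Fd\pi_0\le e^u$ with probability at least $1-e^{-u}$. For $z\in\cB$, the relative entropy of $\pi_z$ with respect to $\pi_0$ is $\beta\|z\|_2^2/2\le\beta$. The Gibbs variational inequality then gives $\int Fd\pi_z\le\beta+u$. Apply Jensen's inequality to the logarithms.
\end{proof}

\subsection{Products of quadratic forms}

The last lemma will let us count sets of indices without paying for $N$.

\begin{lemma}\label{count}
Let $R_1,\dots,R_N$ be independent positive semidefinite random matrices. Suppose that $R=\sum\E R_i$ satisfies $\|R\|\le1$ and $\tr R\le D$. Then for every integer $s\ge1$,
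\[
\sum_{|T|=s}\E\sup_{\|z\|_2\le1}\prod_{i\in T}z^\top R_iz\le\frac{(D+s)^s}{(s!)^2}.
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto symmetric tensors of order $s$, that is, the average of the $s!$ permutations of the factors. For $\|z\|_2\le1$ we have $z^{\otimes s}(z^{\otimes s})^\top\preceq\Pi$. So the supremum is at most $\tr(\Pi\bigotimes_{i\in T}R_i)$, for any ordering of $T$. Take expectations and sum over ordered tuples of distinct indices. Then add the nonnegative terms $\tr(\Pi\bigotimes_l\E R_{i_l})$ with repeated indices. This shows that $s!$ times the left side is at most
\[
\tr(\Pi R^{\otimes s})=\frac1{s!}\sum_{\sigma\in S_s}\ \prod_{c\text{ cycle of }\sigma}\tr R^{|c|}\le\frac1{s!}\sum_{\sigma\in S_s}D^{\#\text{cycles}(\sigma)}.
\]
The last sum equals $D(D+1)\cdots(D+s-1)$.
\end{proof}

\section{Proof of the main results}

\subsection{Sums of rank-one matrices}

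Throughout this subsection, $Z_1,\dots,Z_N$ are independent symmetric $m\times n$ random matrices of rank at most one. Put
\begin{gather*}
W=\sum_iZ_i,\qquad V=\Big(\Big\|\sum_iZ_iZ_i^\top\Big\|+\Big\|\sum_iZ_i^\top Z_i\Big\|\Big)^{1/2},\\
w_p=\sup_{(x,y)\in\cB}\|x^\top Wy\|_{L_p},\qquad h=\Big(\sum_i\E\|Z_i\|^2\Big)^{1/2}.
\end{gather*}
Note that $\max_i\|Z_i\|\le V$, and that $\sum_i\theta_i\le V^2$ on $\cB$.

\begin{theorem}\label{rankone}
If $p\ge2$ and the $Z_i$ have finite $p$-th moments, then
\[
\|W\|_{L_p}\lesssim\|V\|_{L_p}+w_p+\sqrt{w_2h}.
\]
\end{theorem}

We first prove a normalized tail estimate.

\begin{proposition}\label{tail}
Let $u\ge2$ and $d>0$. Suppose that $\|Z_i\|\le1$ for all $i$ and that, for all $(x,y)\in\cB$,
\begin{gather}
\sum_i\E t_i^2\le\frac1d,\qquad\sum_i\E\|Z_i\|^2\le d,\label{H1}\\
\sum_i\log\E e^{ut_i}\le u,\qquad\sum_i\log\E e^{u\theta_i}\le u.\label{H2}
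\end{gather}
Then $\PP\{\|W\|>C,\ V\le1\}\le4e^{-u}$.
\end{proposition}

The next three lemmas are stated under the hypotheses of Proposition \ref{tail}. By \eqref{H2} and Jensen's inequality,
\begin{equation}\label{H3}
\sum_i\E\theta_i\le1\quad\text{on }\cB.
\end{equation}
When $d>16u$, we put $\ell=\log(d/u)>2$ and $\eta=4\ell/u$, and we let $k_1$ be the largest power of two not exceeding $d/8$. Thus $u<d/16<k_1\le d/8$.

\subsubsection{Large terms}

\begin{lemma}\label{large}
If $d\le16u$, then $\|W\|\le C$ with probability at least $1-e^{-u}$. If $d>16u$, then with probability at least $1-e^{-u}$,
\[
\sum_i(|t_i|-\eta)_+\le C\quad\text{for all }(x,y)\in\cB.
\]
\end{lemma}

\begin{proof}
We smooth with $\beta=u$. Put $\rho_i=u(t_i+\delta_i)/2$ and $s_i=u|\delta_i'|/2$. By the Cauchy--Schwarz inequality, the bound $\cosh^2(a/2)\le\cosh a$ and symmetry,
\[
\E\cosh\rho_i=\E\big[\cosh(ut_i/2)e^{u\theta_i/8}\big]\le\big(\E e^{ut_i}\,\E e^{u\theta_i}\big)^{1/2}.
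\]
Since $\|Z_i\|\le1$ and $|\gamma\gamma'|/2\le(\gamma^2+\gamma'^2)/4$, we also have $\E s_i^2e^{s_i}\le C\E\|Z_i\|^2$. Therefore
\begin{equation}\label{two}
\sum_i\log\E\cosh\rho_i\le u,\qquad\sum_i\E s_i^2e^{s_i}\le Cd.
\end{equation}

Suppose $d\le16u$, and take $f(t)=ut/4$. By Cauchy--Schwarz and symmetry,
\[
(\E e^{f(\tilde t_i)})^2\le\E\cosh\rho_i\cdot\E\cosh s_i\le\E\cosh\rho_i\cdot(1+\E s_i^2e^{s_i}).
\]
Since $\E_g\tilde t_i=t_i$, Lemma \ref{smooth} and \eqref{two} give $\frac u4x^\top Wy\le C(u+d)$ on $\cB$. This proves the first assertion.

Suppose $d>16u$, and take $f(t)=\frac u4(|t|-\eta)_+$. Then $2f(\tilde t_i)\le(|\rho_i|-1)_++(s_i-\ell)_+$. We have $e^{(|a|-1)_+}\le\cosh a$ for all $a$, and $e^{(s-\ell)_+}\le1+e^{-\ell}s^2e^s$ for $s\ge0$. So Cauchy--Schwarz and \eqref{two} give
\[
2\sum_i\log\E e^{f(\tilde t_i)}\le u+Cde^{-\ell}\le Cu.
\]
As $f$ is convex, $f(t_i)\le\E_gf(\tilde t_i)$. The second assertion now follows from Lemma \ref{smooth}.
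\end{proof}

\subsubsection{Small terms}

\begin{lemma}\label{small}
Let $d>16u$. With probability at least $1-2e^{-u}$,
\[
x^\top Wy\le C+V^2+\sum_i|t_i|\ind_{\{|t_i|\ge1/k_1\}}\quad\text{for all }(x,y)\in\cB.
\]
\end{lemma}

\begin{proof}
We smooth with $\beta=d$. Let $\lambda=k_1/2\asymp d$ and $f(t)=\max(-1,\min(\lambda t,1))$. The variable $f(\tilde t_i)$ is symmetric and bounded by one. By \eqref{H1} and \eqref{H3},
\[
\sum_i\log\E e^{f(\tilde t_i)}\le\lambda^2\sum_i\E\tilde t_i^{\,2}=\lambda^2\sum_i\E\Big(t_i^2+\frac{\theta_i}d+\frac{\|Z_i\|^2}{d^2}\Big)\le\frac{3\lambda^2}d.
\]
By Lemma \ref{smooth}, with probability at least $1-e^{-u}$ we have $\lambda^{-1}\sum_i\E_gf(\tilde t_i)\le C$ on $\cB$. Moreover,
\[
\tilde t_i-\lambda^{-1}f(\tilde t_i)\le(|\tilde t_i|-2/k_1)_+\le|t_i|\ind_{\{|t_i|\ge1/k_1\}}+k_1(\delta_i+\delta_i')^2.
\]
Apply $\E_g$ and sum over $i$. The last term contributes at most $V^2+d^{-1}\sum_i\|Z_i\|^2$. Finally, $\E\exp(\sum_i\|Z_i\|^2)\le e^{2d}$, so $\sum_i\|Z_i\|^2\le3d$ with probability at least $1-e^{-u}$.
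\end{proof}

\subsubsection{Intermediate terms}

In the rest of this subsection, $j$ and $k$ range over the powers of two $1,2,4,\dots,k_1$. Put $L_k=d/k\ge8$ and
\[
I_k=I_k(x,y)=\{i:|t_i|\ge1/k,\ |t_i|>\theta_i\}.
\]

\begin{lemma}\label{middle}
Let $d>16u$. With probability at least $1-e^{-u}$ the following holds. For each $(x,y)\in\cB$ there are numbers $\nu_j\ge0$ with $\sum_j\nu_j/j\le8$ such that, for all $k$,
\begin{equation}\label{Ik}
|I_k|\lesssim\sum_{j\le k}\nu_j\Big(1+\log\frac kj\Big)+\frac k{\sqrt{L_k}}+1+\frac u{\log L_k}.
\end{equation}
\end{lemma}

\begin{proof}
For a set $T$ of indices, let $E_T$ be the span of the ranges of $Z_i$, $i\in T$, and let $F_T$ be the span of the ranges of $Z_i^\top$, $i\in T$. Both have dimension at most $|T|$. Let $P_T,Q_T$ be the orthogonal projections onto them. Define
\begin{gather*}
G_{k,T}(x',y')=\big|\{i\notin T:|t_i(x',y')|\ge1/(4k)\}\big|,\\
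H_k(T)=\max\{G_{k,T}(x',y'):(x',y')\in\cB\cap(E_T\times F_T)\}.
\end{gather*}
Call $T$ \emph{$j$-admissible} if $|T|\le d$ and some $(x,y)\in\cB$ satisfies $\theta_i(x,y)\ge2j/d^2$ for all $i\in T$. This event depends only on $(Z_i)_{i\in T}$.

\emph{Step 1: selection.} This step is deterministic. Fix $(x,y)\in\cB$. For $i\in I_{k_1}$ write $Z_i=\|Z_i\|v_iv_i'^\top$ with unit vectors $v_i,v_i'$, and put
\[
\kappa_i=\theta_i/t_i^2=\langle v_i,x\rangle^{-2}+\langle v_i',y\rangle^{-2}\ge2.
\]
For $i\in I_k$ we have $\kappa_i<1/|t_i|\le k$. Let $\Phi(T)=\|P_Tx\|_2^2+\|Q_Ty\|_2^2\in[0,2]$. Suppose that
\begin{equation}\label{violate}
|t_i(P_Tx,Q_Ty)|<|t_i(x,y)|/4.
\end{equation}
Then $i\notin T$, and either $|\langle v_i,x-P_Tx\rangle|>|\langle v_i,x\rangle|/2$ or $|\langle v_i',y-Q_Ty\rangle|>|\langle v_i',y\rangle|/2$. Hence
\[
\Phi(T\cup\{i\})-\Phi(T)\ge\langle v_i,x-P_Tx\rangle^2+\langle v_i',y-Q_Ty\rangle^2\ge\frac1{4\kappa_i}.
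\]
Start with $T=\emptyset$ and go through $k=1,2,4,\dots,k_1$. At stage $k$, keep adding to $T$ an index $i\in I_k$ satisfying \eqref{violate}, until there is none. Let $T_k\subset I_k$ be the set at the end of this stage. Testing $H_k(T_k)$ at $(P_{T_k}x,Q_{T_k}y)$ and using $\Phi\le2$, we get
\begin{equation}\label{select}
|I_k|\le|T_k|+H_k(T_k),\qquad\sum_{i\in T_{k_1}}\frac1{\kappa_i}\le8.
\end{equation}

Let $U_j=\{i\in T_{k_1}:j/2<\kappa_i\le j\}$ and $\nu_j=|U_j|$. Then $\sum_j\nu_j/j\le8$, and in particular $\nu_j\le8j\le d$. For $i\in U_j$ we have $\theta_i=\kappa_it_i^2\ge j/(2k_1^2)\ge2j/d^2$. Thus $T_k$ is the disjoint union of the $j$-admissible sets $T_k\cap U_j$, $j\le k$.

\emph{Step 2: counting admissible sets.} Let $R_i=Z_iZ_i^\top\oplus Z_i^\top Z_i$, whose quadratic form is $\theta_i$. By \eqref{H1} and \eqref{H3}, Lemma \ref{count} applies with $D=2d$. Points of $\cB$ have norm at most $\sqrt2$, so for a $j$-admissible $T$ the supremum in that lemma is at least $(j/d^2)^{|T|}$. By Markov's inequality,
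\begin{equation}\label{adm}
\sum_TL_j^{-5|T|}\,\PP\{T\text{ is $j$-admissible}\}\le\sum_{0\le s\le d}\frac1{(s!)^2}\Big(\frac{3d^3}{jL_j^5}\Big)^s\le e^{4j^2/d}.
\end{equation}
Here we used $3d^3/(jL_j^5)=3j^4/d^2$ and $\sum_sa^{2s}/(s!)^2\le e^{2a}$ for $a\ge0$.

\emph{Step 3: the indices outside $T$.} Fix $k$ and $T$, and condition on $(Z_i)_{i\in T}$. Let $\xi,\zeta$ be independent and uniform on the unit balls of $E_T,F_T$. Take $(x',y')\in\cB\cap(E_T\times F_T)$. Each $t_i$ is a product of two linear forms, and $\xi,\zeta$ are symmetric. Hence $|t_i(x'+\xi,y'+\zeta)|\ge|t_i(x',y')|$ with probability at least $1/4$ over $\xi,\zeta$. By Jensen's inequality,
\[
L_k^{G_{k,T}(x',y')/8}\le\E_{\xi,\zeta}L_k^{G_{k,T}(x'+\xi,\,y'+\zeta)/2}\le4^{|T|}\,\E_{\xi,\zeta}L_k^{G_{k,T}(2\xi,2\zeta)/2}.
\]
The second inequality holds because the law of $(x'+\xi,y'+\zeta)$ has density at most $4^{|T|}$ with respect to the law of $(2\xi,2\zeta)$. The right side does not depend on $(x',y')$.

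For fixed $\xi,\zeta$, the variable $G_{k,T}(2\xi,2\zeta)$ is a sum of independent indicators. By \eqref{H1} and Chebyshev's inequality, its mean is at most $256k^2/d$. Consequently,
\begin{equation}\label{test}
\E\big[L_k^{H_k(T)/8}\,\big|\,(Z_i)_{i\in T}\big]\le4^{|T|}\exp\big(256k/\sqrt{L_k}\big).
\end{equation}

\emph{Step 4: conclusion.} Define
\[
Y_k=\sum L_k^{H_k(\bigcup_jT^{(j)})/8}\prod_{j\le k}L_j^{-6|T^{(j)}|}\ind_{\{T^{(j)}\text{ is $j$-admissible}\}},
\]
where the sum is over all families $(T^{(j)})_{j\le k}$ of disjoint, possibly empty, sets of indices. To bound $\E Y_k$, first use \eqref{test} and $4\le L_j$. The admissibility events of disjoint sets are independent, so \eqref{adm} then gives
\[
\E Y_k\le\exp\Big(\frac{256k}{\sqrt{L_k}}+\sum_{j\le k}\frac{4j^2}d\Big)\le\exp\Big(\frac{Ck}{\sqrt{L_k}}\Big).
\]
Since $\sum_kL_k^{-1}\le1$, with probability at least $1-e^{-u}$ we have $Y_k\le L_ke^u\E Y_k$ for all $k$.

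On this event, take any $(x,y)\in\cB$ and keep only the term of $Y_k$ with $T^{(j)}=T_k\cap U_j$. We obtain
\[
\frac18H_k(T_k)\log L_k\le6\sum_{j\le k}\nu_j\log L_j+\frac{Ck}{\sqrt{L_k}}+\log L_k+u.
\]
Now \eqref{Ik} follows from \eqref{select}, since $|T_k|\le\sum_{j\le k}\nu_j$ and $\log L_j\le(1+\log(k/j))\log L_k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{tail}]
If $d\le16u$, apply Lemma \ref{large}. Otherwise, the conclusions of Lemmas \ref{large}--\ref{middle} hold together with probability at least $1-4e^{-u}$. Assume that they hold and that $V\le1$, and fix $(x,y)\in\cB$.

Let $k_0\ge1$ be the smallest power of two with $k_0\ge u/\ell$. Then $k_0\le u<k_1$. We have $\min(|t_i|,\eta)\le8/k_0$: this follows from $|t_i|\le1$ if $k_0=1$, and from $k_0<2u/\ell$ otherwise. Also $|t_i|<2/k$ for $i\in I_k\setminus I_{k/2}$. Therefore
\[
\sum_i|t_i|\ind_{\{|t_i|\ge1/k_1\}}\le\sum_i\theta_i+\sum_i(|t_i|-\eta)_++8\sum_{k_0\le k\le k_1}\frac{|I_k|}k.
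\]
The first two sums on the right are at most $C$. In the third we insert \eqref{Ik}. Its first term contributes at most
\[
\sum_j\frac{\nu_j}j\sum_{l\ge0}2^{-l}(1+l)\le C.
\]
The next two contribute $\sum_k(\sqrt{k/d}+1/k)\le C$. The sequence $u/(k\log L_k)$ is at most one at $k=k_0$, because $\log L_{k_0}\ge\ell$. The ratio of its consecutive terms is at most $2/3$, because $L_k\ge8$ throughout. So its sum is at most $3$. Lemma \ref{small} now gives $x^\top Wy\le C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rankone}]
We may assume that $w_2>0$ and, by homogeneity, that $\|V\|_{L_p}+w_p+\sqrt{w_2h}=e^{-4}/4$. Put
\[
u=3p,\qquad d=h/w_2,\qquad Z_i'=Z_i\ind_{\{\|Z_i\|\le1/4\}},\qquad W'=\sum_iZ_i'.
\]
The $Z_i'$ satisfy \eqref{H1}, since $w_2h\le1$. By symmetry $2W'-W$ has the law of $W$, so $\|x^\top W'y\|_{L_p}\le w_p$ on $\cB$. By Markov's inequality, each of the events $\{|x^\top W'y|>1/4\}$ and $\{V>1/4\}$ has probability at most $e^{-4p}\le e^{-u}/2$. Applying Lemma \ref{mgf} to the variables $t_i$ and to the variables $\theta_i$ built from the $Z_i'$, we obtain \eqref{H2}.

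On $\{V\le1/4\}$ we have $Z_i'=Z_i$ for all $i$. Proposition \ref{tail} therefore gives
\[
\PP\{\|W\|>C\}\le5e^{-3p}\le(8\cdot3^p)^{-1}.
\]
Since $\max_i\|Z_i\|\le V$, Lemma \ref{HJ}(ii) completes the proof.
\end{proof}

\subsection{Products with a deterministic matrix}

We apply Theorem \ref{rankone} to $Z_i=\varepsilon_iB_iX_i^\top$. By Lemma \ref{HJ}(i), $\|BA\|_{L_p}\asymp\|W\|_{L_p}$ and $\|x^\top BAy\|_{L_p}\asymp\|x^\top Wy\|_{L_p}$. Moreover,
\[
V^2=\|BD_A\|^2+\|D_BA\|^2.
\]

\begin{proof}[Proof of Theorem \ref{each}]
Let $\Gamma=\sum_ic_iB_iB_i^\top$. Then $w_2^2=\|\Gamma\|\|\Sigma\|$ and $h^2=\tr\Gamma\tr\Sigma$. On the other hand,
\[
\E\sum_iZ_iZ_i^\top=(\tr\Sigma)\Gamma,\qquad\E\sum_iZ_i^\top Z_i=(\tr\Gamma)\Sigma.
\]
Thus $w_2^2h^2$ is the product of the norms of these two matrices, each of which is at most $\E V^2$. So $\sqrt{w_2h}\le\|V\|_{L_p}$, and Theorem \ref{rankone} gives the upper bound.

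For the lower bound, $w_p\le\|W\|_{L_p}$ is clear. Averaging over the signs gives $\E_\varepsilon WW^\top=\sum Z_iZ_i^\top$ and $\E_\varepsilon W^\top W=\sum Z_i^\top Z_i$. Hence $V^2\le2\E_\varepsilon\|W\|^2$, and $\|V\|_{L_p}\le\sqrt2\|W\|_{L_p}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $r=m+\lfloor p\rfloor$ and $\Lambda=\max_{|I|\le r}\|A_I\|_{L_p}$. Let $\|B\|\le1$, so that $\|B_i\|_2\le1$ and $\sum_i\|B_i\|_2^2\le m$. We bound the three terms of Theorem \ref{each} by multiples of $\Lambda$, without using the assumption on the covariances.

The function $\mu\mapsto\E\|\sum_i\mu_iX_iX_i^\top\|^{p/2}$ is convex. The vertices of the polytope $\mathcal M=\{\mu\in[0,1]^N:\sum\mu_i\le r\}$ are the indicators of sets of size at most $r$. Hence
\begin{equation}\label{convex}
\E\Big\|\sum_i\mu_iX_iX_i^\top\Big\|^{p/2}\le\Lambda^p,\qquad\mu\in\mathcal M.
\end{equation}
Taking $\mu_i=\|B_i\|_2^2$ gives $\|D_BA\|_{L_p}\le\Lambda$.

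Next, let $\chi_i=\|X_i\|_2^p\ind_{\{\|X_i\|_2>2\Lambda\}}$. If $|I|\le m$, then by Markov's inequality all $\chi_i$, $i\in I$, vanish with probability at least $3/4$. Integrating $\|A_I\|^p$ over the disjoint events on which exactly one of them is nonzero, we get $\frac34\sum_{i\in I}\E\chi_i\le\Lambda^p$. Consequently $\sum_i\|B_i\|_2^2\,\E\chi_i\le\frac43\Lambda^p$. Since $\sum_i\langle B_i,x\rangle^2\le1$ for unit $x$, H\"older's inequality gives
\[
\|BD_A\|=\sup_{\|x\|_2=1}\Big(\sum_i\langle B_i,x\rangle^2\|X_i\|_2^2\Big)^{1/2}\le2\Lambda+\Big(\sum_i\|B_i\|_2^2\chi_i\Big)^{1/p}.
\]
Hence $\|BD_A\|_{L_p}\le4\Lambda$.

Finally, let $\alpha\in\R^N$ and $y\in\R^n$ have norm at most one, and put $J=\{i:\alpha_i^2>1/p\}$. Then $|J|\le p$ and $(p\alpha_i^2\ind_{\{i\notin J\}})_i\in\mathcal M$. Use Cauchy--Schwarz on $J$, and Khintchine's inequality and \eqref{convex} outside $J$. This gives
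\begin{equation}\label{weak}
\Big\|\sum_i\varepsilon_i\alpha_i\langle X_i,y\rangle\Big\|_{L_p}\le\|A_J\|_{L_p}+\Big\|\Big(\sum_{i\notin J}p\alpha_i^2\langle X_i,y\rangle^2\Big)^{1/2}\Big\|_{L_p}\le2\Lambda.
\end{equation}
With $\alpha=B^\top x$ we obtain $w_p\le2\Lambda$.

For proportional covariances, the upper bound in \eqref{eq:main} now follows from Theorem \ref{each}. In general, put $\sigma^2=\max_i\|\E X_iX_i^\top\|$. Then $w_2\le\sigma$ and $h\le\sqrt m\Lambda$, so $\sqrt{w_2h}\le\Lambda+\sigma\sqrt m$. Theorem \ref{rankone} gives the stated bound.

It remains to prove the lower bound. Let $S$ be the supremum in \eqref{eq:main}. Split a set $I$ with $|I|\le r$ into $I_1$ and $I_2$, with $|I_1|\le m$ and $|I_2|\le p$. A coordinate projection shows that $\|A_{I_1}\|_{L_p}\le S$. If $I_2$ is nonempty, take a $1/2$-net $\mathcal N$ of the unit sphere of $\R^{I_2}$ with $|\mathcal N|\le5^p$. Each $\alpha\in\mathcal N$ defines a matrix $B$ of norm one with a single nonzero row. So
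\[
\E\|A_{I_2}\|^p\le2^p\sum_{\alpha\in\mathcal N}\E\Big\|\sum_{i\in I_2}\alpha_iX_i\Big\|_2^p\le(10S)^p.
\]
Hence $\Lambda\le11S$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{iid}]
Let $A'$ consist of the first $r$ rows of $A$. By Theorem \ref{main}, the left side is equivalent to $\|A'\|_{L_p}$, which dominates each term on the right.

For the converse, symmetrize and apply Theorem \ref{rankone} to the matrices $\varepsilon_{ij}a_{ij}e_ie_j^\top$, $i\le r$, $j\le n$. Here $V^2$ is the sum of the largest squared row norm and the largest squared column norm of $A'$. Also $\sqrt{w_2h}=(rn)^{1/4}\|a_{11}\|_{L_2}\le\|V\|_{L_2}$. Lastly, apply \eqref{weak} to the $rn\times1$ matrix listing the entries of $A'$, with $\alpha=(x_iy_j)_{i,j}$. This gives $w_p\le2\|(\sum_{i\le r}a_{i1}^2)^{1/2}\|_{L_p}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{dep}]
Put $s=m+2n$, let $A'$ have rows $X_1,\dots,X_s$, and let $M=\max_{i\le s}\|X_i\|_2$. By Theorem \ref{main}, $\|BA\|_{L_2}\lesssim\|A'\|_{L_2}$. Since $\E M^2\ge n$, it suffices to show that $\|A'\|_{L_2}\le C(q,K)(\sqrt s+\|M\|_{L_2})$.

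For $n<144$ this follows from $\E\|A'\|^2\le sn$. Let $n\ge144$. As $s\ge2n$, Theorem 1 of \cite{Tik} gives $\|A'\|^2\le C(q,K)(s+M^2)$ with probability at least $1-1/n$. Also $\PP\{M>12\|M\|_{L_2}\}\le1/144$. Since $\|A'\|=\|\sum_i\varepsilon_ie_iX_i^\top\|$, Lemma \ref{HJ}(ii) with $p=2$ finishes the proof.
\end{proof}

\end{document}
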